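\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\1}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{The error along a single Monte Carlo run\\ with a growing number of control variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We follow the least squares control variate estimator of a fixed integral along one simulation run, during which both sample points and control variates are added. The integration error is approximated almost surely by a Brownian motion read at the times $\sigma^2/n$, where $\sigma^2$ is the current residual variance. We determine the exact almost sure size of the error whenever the control variates give more than a logarithmic gain. For integrands of finite smoothness the law of the iterated logarithm typically survives. For analytic integrands it can turn into a law of the single logarithm, and the latter bound holds for every square-integrable integrand. The Lindeberg condition in the central limit theorem of Portier and Segers is automatic when the residual variance decays regularly. It can fail for an entire function, but it always holds on a set of sample sizes of positive upper logarithmic density when the gain is more than logarithmic, and we find the optimal density.
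\end{abstract}

\section{Introduction}

A Monte Carlo computation is often continued until its output looks accurate enough. The behaviour of the error at one sample size chosen in advance is then less relevant than its behaviour along the whole run. For the sample mean, the two are governed by the same assumption. A finite variance gives the central limit theorem, the law of the iterated logarithm \cite{HW} and an almost sure approximation by Brownian motion \cite{Strassen}. Such approximations underlie confidence sequences, which may be inspected at any time \cite{WS}, including those for regression with a fixed number of covariates \cite{Lindon}.

Control variates reduce the error by fitting the integrand with functions whose integrals are known \cite{GS}. When the fitting space grows with the sample size $n$, the rate of convergence itself improves \cite{OGC,PS,Nak,MN}. Portier and Segers \cite{PS} consider the ordinary least squares Monte Carlo (OLSMC) estimator with $m_n\to\infty$ control variates. Let $\sigma(m)$ be the $L^2$ norm of the residual left by $m$ controls. Under a condition on the leverage, they show that the error is of order $\sigma(m_n)/\sqrt n$ in probability. The standardized error is asymptotically standard normal exactly when the standardized residuals satisfy the Lindeberg condition. They check this last condition for post-stratification only, in one case by Diophantine approximation.

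Their theory concerns a triangular array whose rows need not be related. In an actual computation there is one integrand, one stream of points and one list of controls. \emph{What does the error look like along such a run, and is square integrability still enough to describe it?} We have not found this question in the literature. The closest result is the concentration inequality of Leluc, Portier and Segers \cite[Theorem~1]{LPS}; see also \cite{PPS} for classes of integrands. With the Borel--Cantelli lemma it gives the almost sure bound $\Oh\{\tau(m_n)\sqrt{\log n/n}\}$, where $\tau^2(m)$ is the sub-Gaussian variance factor of the residual. This factor may be infinite, and it may lose almost the whole gain even for bounded integrands. For the indicator of an interval and the Fourier basis, $\sigma(m)$ is of order $m^{-1/2}$, whereas $\tau(m)$ is at least of order $(\log m)^{-1/2}$.

Our main results answer the question with no moment assumption beyond $f\in L^2$. First, the error is a Brownian motion $B$ evaluated at the decreasing times $v_n=\sigma^2(m_n)/n$, up to an explicit remainder. Second, its almost sure envelope is
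\[
 \sqrt{2v_n\log N_n},
\]
where $N_n$ counts the orders of magnitude among $v_1,\ldots,v_n$. Provided the controls gain more than every power of a logarithm, this envelope is exact unless the contribution of a single sample point exceeds it. The factor $\log N_n$ ranges from $\log\log n$ to $\log m_n$, and the bound with $\log m_n$ holds for every integrand. Third, the Lindeberg condition follows from mild regularity of the sequence $\sigma(m)$ alone. Without regularity it still holds for many $n$.

Some of the ingredients have precedents. Normalizing by the number of occupied geometric scales comes from the law of the iterated logarithm on subsequences \cite{Weber}. Laws of the single logarithm are known for arrays with independent rows, where they require nearly four moments \cite{HuWeber,Qi}. Setting aside the largest summand is familiar from trimmed sums \cite{Mori}. Our coupling combines blocking, as in \cite{BP}, with the Wasserstein bound of Zhai \cite{Zhai}. The point particular to control variates is that the heavy-tailed part of the residual can be renewed only $\Oh(\log\log n)$ times during the first $n$ steps.

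Section~\ref{sec:method} recalls the estimator. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:ex} contains examples showing that they are sharp, and treats the post-stratification examples of \cite{PS}. Section~\ref{sec:concl} concludes, and the proofs are collected in Section~\ref{sec:proofs}.

\section{Nested control variates}
\label{sec:method}

\subsection{Ordinary least squares estimator}

Let $X_1,X_2,\ldots$ be independent with common law $P$ on a space $\mathcal X$. Write $P(g)=\int g\,dP$, $S_n(g)=\sum_{i\le n}g(X_i)$ and $P_n(g)=S_n(g)/n$. The norm of $L^2(P)$ is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$.

The controls $h_1,h_2,\ldots$ are centered and, together with the constants, span a dense subspace of $L^2(P)$. Gram--Schmidt orthonormalization does not change the estimators, so we take $1,h_1,h_2,\ldots$ to be an orthonormal basis. Fix $f\in L^2(P)$ and put
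\[
 \mu=P(f),\qquad \eps_m=f-\mu-\sum_{j\le m}P(fh_j)h_j,\qquad \sigma(m)=\|\eps_m\|.
\]
We assume $\sigma(m)>0$ for all $m$, and write $\sigma(x)=\sigma(\fl x)$ for real $x\ge0$.

Regress $f(X_i)$ on $1,h_1(X_i),\ldots,h_m(X_i)$ for $i\le n$. The OLSMC estimator $\hat\mu_{n,m}$ is the fitted intercept, and $n\hat\sigma_{n,m}^2$ is the residual sum of squares. Let $h=(h_1,\ldots,h_m)'$, $J=P_n(hh')$ and $\chi=P_n(h')J^{-1}P_n(h)$. When $J$ is invertible and $\chi<1$, we have \cite[Section~2.3]{PS}
\begin{align}
 \hat\mu_{n,m}-\mu&=\{P_n(\eps_m)-P_n(\eps_mh')J^{-1}P_n(h)\}/(1-\chi),\label{eq:mu}\\
 \hat\sigma^2_{n,m}&=P_n(\eps_m^2)-P_n(\eps_mh')J^{-1}P_n(h\eps_m)-(1-\chi)(\hat\mu_{n,m}-\mu)^2.\label{eq:sig}
\end{align}
The standardized error is $Z_{n,m}=\sqrt n(\hat\mu_{n,m}-\mu)/\sigma(m)$.

\subsection{The clock of a run}

Since the control spaces are nested,
\begin{equation}\label{eq:cov}
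 \operatorname{cov}\{S_n(\eps_m),S_{n'}(\eps_{m'})\}=\min(n,n')\min\{\sigma^2(m),\sigma^2(m')\}.
\end{equation}
This is the covariance of a standard Brownian sheet at the points $(n,\sigma^2(m))$. Suppose that $m_n$ controls are used at step $n$, with $m_n$ nondecreasing, and put
\[
 Z_n=Z_{n,m_n},\qquad v_n=\sigma^2(m_n)/n .
\]
By \eqref{eq:cov}, the averages $P_n(\eps_{m_n})$ have covariances $\min(v_n,v_{n'})$.

Call $\fl{\log(1/v_n)}$ the \emph{level} of $n$. Let $N_n$ be the number of distinct levels of $1,\ldots,n$, and set
\[
 L_n=\sqrt{2\log N_n}.
\]
The powers of $3$ have distinct levels. On a stretch where $m_n$ is constant, $\log(1/v_n)$ grows by the same amount as $\log n$. Hence
\begin{equation}\label{eq:N}
 \log_3 n\le N_n\le \log n+2(m_n+1).
\end{equation}

\section{Limit theorems along a single run}
\label{sec:main}

\subsection{Conditions}

Let $Q_m=\sup_x\sum_{j\le m}h_j(x)^2$ be the supremum of the leverage function of \cite{PS}.

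\begin{condition}[Leverage]\label{c:lev}
We have $Q_m=\Oh(m^b)$ for some $b\ge1$. The sequence $m_n$ is nondecreasing, and $\log m_n/\log n\to a$ with $0<a<1/(1+b)$.
\end{condition}

This is the condition $m_nQ_{m_n}=\oh(n)$ of \cite{PS}, with an arbitrarily small power of $n$ to spare. One can take $b=1$ for the Fourier and Haar bases and $b=2$ for Legendre polynomials. The next condition is used only for lower bounds and for the density statement in Theorem~\ref{t:clt}.

\begin{condition}[More than logarithmic gain]\label{c:gain}
For every $p>0$, we have $\liminf_{m\to\infty}\sigma(m)(\log m)^p=0$.
\end{condition}

\subsection{Main results}

Fix any $a_1\in(a,1/(1+b))$ and put $\rho_{n,m}=\sigma(n^{a_1})/\sigma(m)$. For large $n$ and $m\le m_n$ we have $\rho_{n,m}\le1$. Call a positive nondecreasing function $\varphi$ \emph{admissible} if $\int_1^\infty dt/\varphi(t)<\infty$.

\begin{theorem}[Brownian approximation]\label{t:bm}
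Assume Condition~\ref{c:lev}. There exist $\kappa>0$ and, on an extension of the probability space, a Brownian sheet $\BB$ with the following property. For every admissible $\varphi$, almost surely and uniformly in $0\le m\le m_n$,
\begin{equation}\label{eq:bm}
 \left|Z_{n,m}-\frac{\BB(n,\sigma^2(m))}{\sqrt n\,\sigma(m)}\right|
 +\left|\frac{\hat\sigma_{n,m}}{\sigma(m)}-1\right|
 =\Oh(n^{-\kappa})+\oh\Bigl(\rho_{n,m}\sqrt{\varphi(\log\log n)}\Bigr).
\end{equation}
Moreover, there is a standard Brownian motion $B$ such that $\BB(n,\sigma^2(m_n))/n=B(v_n)$ for all $n$.
\end{theorem}

\begin{corollary}[Universal bound]\label{cor}
Under Condition~\ref{c:lev}, for every $f\in L^2(P)$ as above,
\[
 \limsup_{n\to\infty}\ \max_{m\le m_n}\frac{|Z_{n,m}|}{\sqrt{2\log m_n}}\le1\qquad\text{almost surely.}
\]
\end{corollary}

The corollary covers any data-driven choice of $m\le m_n$. To describe the exact size of the error, let
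\[
 R_n=\frac{\max_{i\le n}|\eps_{m_n}(X_i)|}{\sqrt n\,\sigma(m_n)}
\]
be the largest standardized contribution of a single sample point.

\begin{theorem}[Exact almost sure rate]\label{t:lil}
Assume Condition~\ref{c:lev}. The following statements hold almost surely.
\begin{itemize}
\item[(i)] We have $\limsup_n\bigl||Z_n|-R_n\bigr|/L_n\le1$.
\item[(ii)] If Condition~\ref{c:gain} holds, then
\[
 \limsup_{n\to\infty}\frac{|Z_n|}{L_n}=\max\Bigl(1,\ \limsup_{n\to\infty}\frac{R_n}{L_n}\Bigr).
\]
\item[(iii)] If $\rho_{n,m_n}^2\varphi(\log\log n)=\Oh(\log N_n)$ for some admissible $\varphi$, then $R_n/L_n\to0$.
\end{itemize}
\end{theorem}

The hypothesis in (iii) is weak. By \eqref{eq:N} and the choice $\varphi(t)=t\log^2t$ for large $t$, it holds if $\rho_{n,m_n}=\Oh(1/\log\log\log n)$. It also holds if $\log N_n\ge(\log\log n)^{1+\delta}$ for some $\delta>0$ and all large $n$.

The Lindeberg condition of \cite{PS} requires that $e_n=\eps_{m_n}/\sigma(m_n)$ satisfy
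\begin{equation}\label{eq:lind}
 P[e_n^2\1\{|e_n|>\delta\sqrt n\}]\to0\qquad\text{for every }\delta>0.
\end{equation}
The upper logarithmic density of a set $\mathcal T$ of positive integers is
\[
\limsup_{x\to\infty}\frac1{\log x}\sum_{n\in\mathcal T,\,n\le x}\frac1n.
\]

\begin{theorem}[Lindeberg condition]\label{t:clt}
Assume Condition~\ref{c:lev}.
\begin{itemize}
\item[(i)] Suppose that there are integers $m_n^*$ such that $Q_{m_n^*}=\oh(n)$ and $\sigma(m_n^*)/\sigma(m_n)\to0$ as $n\to\infty$ in an infinite set $\mathcal T$. Then, along $\mathcal T$, condition \eqref{eq:lind} holds, $Z_n\dto\mathcal N(0,1)$, and $\hat\sigma_{n,m_n}/\sigma(m_n)\to1$ in probability.
\item[(ii)] Under Condition~\ref{c:gain}, there is such a set $\mathcal T$ with upper logarithmic density at least $1-ab$.
\end{itemize}
\end{theorem}

\subsection{Discussion}

\begin{remark}[Why two moments suffice]
Split the standardized residual at a basis index $M$ which is a slightly higher power of $n$ than $m_n$. The part below $M$ is bounded by $Q_M^{1/2}=\oh(\sqrt n)$, whatever the integrand. The part above $M$ may have heavy tails. However, $M$ need not be changed until $n$ has been raised to a fixed power. Only $\Oh(\log\log n)$ heavy-tailed functions are therefore met up to time $n$, and this is the source of the integral test in Theorem~\ref{t:bm}.
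\end{remark}

\begin{remark}[Sharpness]
The constant in Corollary~\ref{cor} is attained (Example~\ref{ex:reg}). For the Fourier basis, neither the integral test nor the density $1-ab$ can be improved, and $R_n$ cannot be omitted from Theorem~\ref{t:lil}, even for entire integrands (Example~\ref{ex:entire}). No fixed power of the logarithm suffices in Condition~\ref{c:gain} for Theorem~\ref{t:clt}(ii) to hold (Example~\ref{ex:log}).
\end{remark}

\begin{remark}[Monitoring a run]
Assume both conditions, and that the right-hand side of \eqref{eq:bm} tends to zero for $m=m_n$. Define $\hat N_n$ like $N_n$, using the positive values of $\hat v_i=\hat\sigma^2_{i,m_i}/i$. Then $\hat v_n/v_n\to1$ and $\hat N_n\asymp N_n$ almost surely. By Theorem~\ref{t:lil}, the intervals
\[
 \hat\mu_{n,m_n}\pm c\sqrt{2\hat v_n\log\hat N_n}
\]
contain $\mu$ for all large $n$ if $c>1$, and miss it infinitely often if $c<1$.
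\end{remark}

\section{Examples}
\label{sec:ex}

In the first three examples $m_n=\fl{n^a}$. The Fourier basis on $[-1/2,1/2]$ is ordered as $h_{2j-1}(x)=\sqrt2\cos2\pi jx$ and $h_{2j}(x)=\sqrt2\sin2\pi jx$.

\begin{example}[Regular decay]\label{ex:reg}
Suppose that $\sigma(m)=m^{-s+\oh(1)}$ or that $\log\{1/\sigma(m)\}\asymp m^s$, for some $s>0$. Then $\rho_{n,m_n}$ is bounded by a negative power of $n$. The Lindeberg condition thus holds along the full sequence and, for some $\kappa'>0$,
\[
 \hat\mu_{n,m_n}-\mu=B(v_n)+\Oh(n^{-\kappa'}\sqrt{v_n}),\qquad \limsup_n|Z_n|/L_n=1\qquad\text{almost surely.}
\]
In the polynomial case $N_n\asymp\log n$, and we obtain the classical normalization $\sqrt{2\log\log n}$. This applies to the Fourier basis and the indicator of any interval of length in $(0,1)$, with no arithmetic condition on the endpoints.

For $f(x)=1/(2-\cos2\pi x)$, the Fourier basis gives $\sigma(m)\asymp(2-\sqrt3)^{m/2}$. Then $N_n\asymp m_n$, so that
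\[
 \limsup_n\frac{|Z_n|}{\sqrt{\log n}}=\sqrt{2a}\qquad\text{almost surely.}
\]
For this integrand, every band of half-width $C\sqrt{\hat v_n\log\log n}$ fails infinitely often. \hfill$\triangle$
\end{example}

\begin{example}[Entire integrands]\label{ex:entire}
Take the Fourier basis and let
\[
\omega_\ell(x)=\sqrt{2/\ell}\sum_{j=\ell+1}^{2\ell}\cos2\pi jx.
\]
Then $\|\omega_\ell\|=1$ and $\omega_\ell(x)^2\le1/(2\ell x^2)$, while $\omega_\ell(x)\ge\sqrt{\ell/2}$ for $|x|\le1/(12\ell)$. If $\ell_{r+1}\ge2\ell_r$, the function $f=\sum_r e^{-\ell_r^2}\omega_{\ell_r}$ is entire and satisfies Condition~\ref{c:gain}. For $4\ell_{r-1}\le m\le2\ell_r$ we have, uniformly on $\mathcal X$,
\[
 \eps_m/\sigma(m)=\omega_{\ell_r}+\Oh(e^{-\ell_r^2}).
\]

(a) Let $\varphi$ be positive, nondecreasing and \emph{not} admissible, with $\varphi(t)/t\to\infty$ and $\varphi(t)=\Oh(t^2)$; an example is $t\log t$ for large $t$. Take an integer $\Lambda>2/a$ and set
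\[
n_r=2^{\Lambda^r},\qquad \varphi_r=\lceil\varphi(\log\log n_r)\rceil,\qquad \ell_r=n_r\varphi_r.
\]
Then $4\ell_{r-1}\le m_{n_r}\le2\ell_r$ for large $r$. The events that $|X_i|\le1/(12\ell_r)$ for some $i\in(n_{r-1},n_r]$ are independent and have probabilities of order $1/\varphi_r$. Infinitely many of them occur, so $R_{n_r}\ge\sqrt{\varphi_r/3}$ infinitely often.

While $m$ crosses the $r$th block of frequencies, $\fl{\log\sigma^{-2}(m)}$ takes $\Oh(\log\ell_r)$ values, and it is constant between blocks. As $\log\ell_r$ grows geometrically, $N_n\asymp\log n$. By Theorem~\ref{t:lil}(i), $|Z_{n_r}|\ge\sqrt{\varphi_r}/2$ infinitely often, and in particular $\limsup|Z_n|/L_n=\infty$. Every Brownian motion satisfies $B(v_n)/\sqrt{v_n}=\Oh(L_n)$, by Lemma~\ref{l:gauss}(i) below. Hence \eqref{eq:bm} is false for this $\varphi$.

(b) Choose instead $\ell_r$ with $\log\ell_{r-1}=\oh(\log\ell_r)$. Consider the $n$ for which $m_n\ge4\ell_{r-1}$ and $n\le\ell_r/r$ for some $r$. Put $\zeta=\sqrt{n/\ell_r}$, which tends to zero, and $I=[-\zeta/n,\zeta/n]$. With probability at least $1-2\zeta$, no sample point lies in $I$. The function $\omega_{\ell_r}\1_{I^c}$ has second moment at most $\zeta$, and its mean is at most $\sqrt{2\zeta/n}$ in absolute value. By Lemma~\ref{l:lin} below, $Z_n\to0$ in probability along these $n$.

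The other $n$ form intervals $[\ell_r^{1+\oh(1)},\ell_r^{1/a+\oh(1)}]$, whose union has upper logarithmic density $1-a$. Thus $Z_n\dto\mathcal N(0,1)$ cannot hold along a set of larger density. \hfill$\triangle$
\end{example}

\begin{example}[Logarithmic gain]\label{ex:log}
Take the Haar basis on $[0,1]$, in which $h_{2^l}$ is supported by $[0,2^{-l}]$. For $p>0$ let $f=\sum_{l\ge1}l^{-p-1/2}h_{2^l}$, so that $\sigma^2(m)\sim(\log_2m)^{-2p}/(2p)$. With probability tending to one, all terms with $2^l>n\log n$ vanish on the sample. By Lemma~\ref{l:lin}, $Z_n$ therefore differs by $\oh_\pr(1)$ from a variable whose second moment tends to $1-a^{2p}$. By Fatou's lemma, no subsequence of $Z_n$ is asymptotically standard normal. \hfill$\triangle$
\end{example}

\begin{example}[Post-stratification]
In \cite[Examples~1 and~2]{PS}, $P$ is uniform on $[0,1]$ and the controls are the centered indicators of $k_n=m_n+1$ cells of equal length. These spaces are not nested, and the answer changes. Let $Z_n$ again be $\sqrt n$ times the OLSMC error, divided by the norm of the residual.

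\begin{proposition}\label{p:strat}
Let $k_n=\fl{n^a}$ with $0<a<1/2$. The following statements hold almost surely.
\begin{itemize}
\item[(i)] If $f\in C^1[0,1]$ is not constant, then $\limsup_n|Z_n|/\sqrt{2\log k_n}=1$.
\item[(ii)] If $f=\1_{[u,1]}$ and $u\in(0,1)$ is badly approximable, then
\[
\limsup_n|Z_n|/\sqrt{2\log\log n}=\sqrt2.
\]
\end{itemize}
\end{proposition}

Here $u$ is badly approximable if $|u-p/q|\ge c/q^2$ for some $c>0$ and all fractions $p/q$. The extra factor $\sqrt2$ arises because the distance from $u$ to the grid visits about $\log n$ scales each time $n$ doubles. \hfill$\triangle$
\end{example}

\section{Concluding remarks}
\label{sec:concl}

Along a run with nested controls, the natural measure of elapsed time is the precision $n/\sigma^2(m_n)$. Each new order of magnitude of precision gives the standardized error a fresh chance to be large. Very effective controls therefore need relatively wider bands when the output is monitored continuously.

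\paragraph{The range of $m_n$.} We have not treated sequences $m_n$ within a subpolynomial factor of the limit set by the leverage condition of \cite{PS}, and we have not optimized $\kappa$. The product $m_nQ_{m_n}/n$ enters the proofs twice: it controls both the least squares remainder and the cost of the Gaussian coupling.

\paragraph{Spaces that are not nested.} Proposition~\ref{p:strat} shows that the residual variances alone no longer determine the almost sure rate. A general result would have to take the angles between the residuals into account.

\section{Proofs}
\label{sec:proofs}

The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line. We use four known inequalities.

\begin{itemize}
\item[(I1)] \emph{Bernstein.} Let $g$ be bounded and centered, and let $\ell\le n$. With probability at least $1-2n^{-5}$, we have $|S_\ell(g)|\le C(\|g\|\sqrt{\ell\log n}+\|g\|_\infty\log n)$.

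\item[(I2)] \emph{Matrix Chernoff} \cite[Theorem~5.1.1]{Tropp}. The smallest eigenvalue of $J$ is at least $1/2$ with probability at least $1-m\exp\{-n/(8Q_m)\}$.

\item[(I3)] \emph{Zhai} \cite[Theorem~1.1]{Zhai}. Consider a sum of $\ell$ independent copies of a centered vector in $\mathbb R^d$ whose norm is at most $\beta$. It can be coupled with a centered Gaussian vector of the same covariance so that their distance in $L^2$ is at most $5\sqrt d\,\beta(1+\log\ell)$.

\item[(I4)] \emph{Fuk--Nagaev}, in the form of \cite[Theorem~4]{EL}. Let $\xi_1,\ldots,\xi_\ell$ be independent and centered, with variances summing to at most $V$. For $p>2$, $\theta>1$ and $x>0$,
\[
 \pr\Bigl(\max_{j\le\ell}\Bigl|\sum_{i\le j}\xi_i\Bigr|\ge2\sqrt V+x\Bigr)\le e^{-x^2/(2\theta V)}+C_{p,\theta}\,x^{-p}\sum_i\E|\xi_i|^p .
\]
\end{itemize}
When applying (I4) we use that centering multiplies a $p$th absolute moment by at most $2^p$. Extensions of the probability space are made with the transfer theorem \cite[Theorem~6.10]{Kal}.

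Choose $a_1<a_2<a_3<1/(1+b)$, and put $\eta=1-a_3(1+b)$ and $\gamma=a_2/a_1$. Let $\mathcal U_n$ be the unit ball of the span of $\{h_j:j\le n^{a_2}\}$, and let $K_n=Q_{\fl{n^{a_2}}}$. By the Cauchy--Schwarz inequality and Condition~\ref{c:lev},
\begin{equation}\label{eq:K}
 \|u\|_\infty^2\le K_n\quad(u\in\mathcal U_n),\qquad n^{a_2}K_n=\Oh(n^{1-\eta}).
\end{equation}

Divide the run into \emph{epochs} $E_k=\{n:t_k\le n<t_{k+1}\}$, where $t_k=\exp(\gamma^k)$. Set
\[
 M_k=\fl{t_k^{a_2}}=\fl{t_{k+1}^{a_1}},\qquad g_k=\eps_{M_k}/\sigma(M_k).
\]
Until the end of the proof of Theorem~\ref{t:lil}, $k$ denotes the epoch of $n$, and finitely many initial epochs are discarded when convenient. We have $k\asymp\log\log n$, and $L_n\ge c\sqrt k$ by \eqref{eq:N}. Since $m_n\le\fl{n^{a_1}}\le M_k\le n^{a_2}$, we can write, for $m\le m_n$,
\begin{equation}\label{eq:split}
 \eps_m/\sigma(m)=u_{n,m}+\lambda_{n,m}g_k,\qquad \lambda_{n,m}=\sigma(M_k)/\sigma(m)\le\rho_{n,m}\le1 .
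\end{equation}
Here $u_{n,m}\in\mathcal U_n$ is orthogonal to $h_1,\ldots,h_m$, and $\|u_{n,m}\|^2=1-\lambda_{n,m}^2$.

\begin{lemma}\label{l:lin}
Almost surely, the estimators with $m\le m_n$ are well defined for all large $n$. Uniformly in $m\le m_n$, with $e=\eps_m/\sigma(m)$,
\[
 Z_{n,m}=n^{-1/2}S_n(e)+\Oh(n^{-\eta/2}),\qquad
 \hat\sigma_{n,m}/\sigma(m)=P_n(e^2)^{1/2}+\Oh(n^{-\eta/2}).
\]
\end{lemma}

\begin{proof}
By (I2) and the Borel--Cantelli lemma, the smallest eigenvalue of $J$ is eventually at least $1/2$ for $m=m_n$, and hence for all $m\le m_n$.

Let $u=u_{n,m}$. For $j\le m$, the functions $uh_j$ are centered and bounded by $K_n$, and $\sum_{j\le m}\|uh_j\|^2\le K_n$. Apply (I1) to $h_j$, $uh_j$ and $u$, with a union bound over $j$ and $m$. Using \eqref{eq:K}, we obtain almost surely
\[
 |P_n(h)|^2=\Oh\Bigl(\frac{m_n\log n}n\Bigr),\qquad |P_n(uh)|^2=\Oh\Bigl(\frac{K_n\log n}n\Bigr),\qquad S_n(u)=\Oh(\sqrt{n\log n}).
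\]

The vector function $F=g_k\,(h_1,\ldots,h_{M_k})'$ is centered, and $P(|F|^2)\le Q_{M_k}$. Kolmogorov's inequality gives
\[
\pr\Bigl\{\max_{n\le2^{r+1}}|S_n(F)|^2>r^22^{r+1}Q_{M_k}\Bigr\}\le r^{-2}.
\]
For large $r$, the interval $[2^r,2^{r+1})$ meets at most two epochs. So $|P_n(g_kh)|^2=\Oh(K_n\log^2n/n)$ almost surely. The same argument gives $S_n(g_k)=\Oh(\sqrt n\log n)$.

By \eqref{eq:split}, these last two bounds hold with $e$ in place of $g_k$. Insert the bounds in \eqref{eq:mu} and \eqref{eq:sig}, and use $m_nK_n\log^3n=\Oh(n^{1-\eta})$.
\end{proof}

Given independent standard Brownian motions $W^1,W^2,\ldots$ and a centered $g\in L^2(P)$, put $W_n(g)=\sum_jP(gh_j)W^j(n)$. The Gaussian family $W_n(g)$ has the same covariances as the family $S_n(g)$.

\begin{lemma}\label{l:coup}
One can choose $\kappa\in(0,\eta/2)$ and construct $W^1,W^2,\ldots$ so that the following holds. For any nonrandom sets $\mathcal V_n\subset\mathcal U_n$ with at most $n$ elements,
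\[
 \pr\bigl\{|S_n(u)-W_n(u)|>n^{1/2-\kappa}\text{ for some }n\ge n_0\text{ and }u\in\mathcal V_n\bigr\}=\Oh(n_0^{-\kappa}).
\]
\end{lemma}

\begin{proof}
Fix an integer $p\ge12/\eta$, and let $d_i=\fl{i^{pa_3}}$. On the block of indices $(i^p,(i+1)^p]$, use (I3) to couple the sum of the vectors $(h_1,\ldots,h_{d_i})(X_\cdot)$ with a Gaussian vector. Do this independently for different blocks. Adding independent Gaussian increments and Brownian bridges, we obtain independent Brownian motions $W^j$ having these vectors as increments.

Let $\Delta_i\in\mathbb R^{d_i}$ be the coupling error on block $i$. Since $d_iQ_{d_i}=\Oh(i^{p(1-\eta)})$, we have $\E|\Delta_i|=\Oh(i^{p(1/2-\eta/3)})$. Thus $\Xi=\sum_i|\Delta_i|\,i^{-2-p(1/2-\eta/3)}$ has a finite mean, and
\[
 \sum_{i^p\le n}|\Delta_i|\le\Xi\,n^{1/2-\eta/6}.
\]

Let $u\in\mathcal V_n$. The blocks with $n^{a_2/a_3}\le i^p$ and $(i+1)^p\le n$ have $d_i\ge\fl{n^{a_2}}$. Together they contribute at most $\Xi n^{1/2-\eta/6}$ to $|S_n(u)-W_n(u)|$. The remaining indices form two intervals, of lengths $\Oh(n^{a_2/a_3})$ and $\Oh(n^{1-1/p})$. By (I1), \eqref{eq:K} and the Gaussian tail bound, their contributions to $S_n(u)$ and $W_n(u)$ are $\Oh(n^{1/2-2\kappa})$ outside an event of probability $\Oh(n^{-5})$, provided $\kappa\le\eta/12$ is small enough. Sum over $u$ and $n$, and use $\pr(\Xi>n_0^\kappa/2)=\Oh(n_0^{-\kappa})$.
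\end{proof}

Call an index $i\ge1$ \emph{$k$-large} if $|g_k(X_i)|>k^{2/5}\sqrt i$. Let $\xi_{k,i}=0$ if $i$ is $k$-large and $\xi_{k,i}=g_k(X_i)$ otherwise. Put $T_{k,n}=\sum_{i\le n}\xi_{k,i}$. Since $P(g_k^2)=1$,
\begin{equation}\label{eq:large}
 \sum_{i\ge1}\pr\{|g_k(X_i)|>y\sqrt i\}\le y^{-2},\qquad y>0.
\end{equation}
Since also $P(g_k)=0$, we have $|\E\xi_{k,i}|\le i^{-1/2}$. Together with $\sum_{i\ge x}i^{-3/2}\le3x^{-1/2}$, applied at $x=k^{-4/5}g_k^2$, this gives
\begin{equation}\label{eq:mom}
 |\E T_{k,n}|\le2\sqrt n,\qquad \sum_{i\ge1}i^{-p/2}\,\E|\xi_{k,i}|^p\le3k^{2(p-2)/5}\quad(p\ge3).
\end{equation}

\begin{lemma}\label{l:tail}
There is a constant $C_0$ such that almost surely, for all large $k$, at most one index is $k$-large, $\sup_i|g_k(X_i)|/\sqrt i\le k$, and
\begin{equation}\label{eq:T}
 \max_{n\in E_k}n^{-1/2}\{|T_{k,n}|+|W_n(g_k)|\}\le C_0\sqrt k .
\end{equation}
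For admissible $\varphi$, both $\sup_ig_k(X_i)^2/i$ and $\sup_nP_n(g_k^2)$ are almost surely $\oh\{\varphi(k\log\gamma)\}$.
\end{lemma}

\begin{proof}
Each claim follows from the Borel--Cantelli lemma. By \eqref{eq:large} and independence, two $k$-large indices exist with probability at most $k^{-8/5}$. The second claim fails with probability at most $k^{-2}$.

For \eqref{eq:T}, apply (I4) to the centered variables $\xi_{k,i}$, $i\le2^r$, with $V=2^r$, $p=3$, $\theta=2$ and $x=A\sqrt{k2^r}$. Sum over the $\Oh(\gamma^k)$ values of $r$ with $2^r\le2t_{k+1}$. By \eqref{eq:mom}, the total probability is $\Oh(\gamma^ke^{-A^2k/4}+k^{-11/10})$, which is summable for a large constant $A$. The reflection principle handles $W_n(g_k)$ in the same way.

Finally, the maximal inequality for reversed martingales gives $\pr\{\sup_nP_n(g_k^2)>y\}\le1/y$. Take $y=\delta\varphi(k\log\gamma)$ with $\delta>0$ arbitrary, and note that $g_k(X_i)^2/i\le P_i(g_k^2)$.
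\end{proof}

\begin{lemma}\label{l:gauss}
Let $(G_x)$ be a centered Gaussian family with unit variances, and let $A_1,A_2,\ldots$ be finite sets of indices.
\begin{itemize}
\item[(i)] If $\sup_l\E\max_{x\in A_l}|G_x|<\infty$, then $\limsup_l\max_{x\in A_l}|G_x|/\sqrt{2\log l}\le1$ almost surely.
\item[(ii)] Suppose that $|A_l|\to\infty$ and that distinct variables within each $A_l$ have correlation at most $\delta\in(0,1)$. Then almost surely $\max_{x\in A_l}G_x\ge(1-\delta)\sqrt{2\log|A_l|}$ for infinitely many $l$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Gaussian concentration and the Borel--Cantelli lemma. For (ii), Slepian's lemma compares the maximum with $\sqrt\delta\,\zeta_0+\sqrt{1-\delta}\max_{1\le i\le|A_l|}\zeta_i$, where the $\zeta_i$ are independent standard normal variables. The probabilities of the stated events therefore tend to one, so infinitely many of them occur almost surely.
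\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bm}]
By \eqref{eq:cov}, we can extend the space so that $W_n(\eps_m)=\BB(n,\sigma^2(m))$ and $W_n(\eps_{m_n})/n=B(v_n)$ for all $n$ and $m$. Put $G_{n,m}=W_n(\eps_m)/\{\sqrt n\sigma(m)\}$. Lemma~\ref{l:lin}, equation \eqref{eq:split} and Lemma~\ref{l:coup} with $\mathcal V_n=\{u_{n,m}:m\le m_n\}$ give
\[
 Z_{n,m}-G_{n,m}=\lambda_{n,m}n^{-1/2}\{S_n(g_k)-W_n(g_k)\}+\Oh(n^{-\kappa}).
\]
An admissible function satisfies $t=\oh\{\varphi(t)\}$, and $k\log\gamma\le\log\log n$. By Lemma~\ref{l:tail}, the first term on the right is thus $\oh\{\rho_{n,m}\varphi(\log\log n)^{1/2}\}$.

For the variance estimator, (I1) and \eqref{eq:K} give $P_n(u_{n,m}^2)=1-\lambda_{n,m}^2+\Oh(n^{-\kappa})$ uniformly in $m$. With $e=\eps_m/\sigma(m)$, the triangle inequality in $L^2(P_n)$ yields
\[
|P_n(e^2)^{1/2}-1|\le\lambda_{n,m}^2+\lambda_{n,m}P_n(g_k^2)^{1/2}+\Oh(n^{-\kappa}).
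\]
Lemmas~\ref{l:lin} and~\ref{l:tail} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Taking $\varphi(t)=\max(t,1)^2$ in Theorem~\ref{t:bm}, we get $Z_{n,m}=G_{n,m}+\oh(\log\log n)$. For each $r$ and each $m\le m_{2^{r+1}}$, form the set $\{(n,m):2^r\le n<2^{r+1}\}$, and list these sets in order of increasing $r$. The set containing $(n,m)$ has rank at most $n^{a+\oh(1)}$. Doob's inequality verifies the hypothesis of Lemma~\ref{l:gauss}(i), which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lil}]
Drop the second subscript when $m=m_n$, and put
\[
 Y_n=n^{-1/2}\{S_n(u_n)+\lambda_nT_{k,n}\},\qquad D_n=n^{-1/2}\lambda_n\{S_n(g_k)-T_{k,n}\}.
\]
Eventually $D_n$ has at most one nonzero summand. By Lemmas~\ref{l:lin} and~\ref{l:tail} and by \eqref{eq:K}, almost surely
\begin{equation}\label{eq:YD}
 Z_n=Y_n+D_n+\oh(1),\qquad R_n=|D_n|+\Oh(k^{2/5})=|D_n|+\oh(L_n).
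\end{equation}
Part (iii) follows from this and the last statement of Lemma~\ref{l:tail}. We shall also use the identity
\begin{equation}\label{eq:YG}
 Y_n=G_n+\lambda_n\frac{T_{k,n}-W_n(g_k)}{\sqrt n}+\frac{S_n(u_n)-W_n(u_n)}{\sqrt n},\qquad G_n=\frac{B(v_n)}{\sqrt{v_n}}.
\end{equation}

\emph{Step 1: $\limsup|Y_n|/L_n\le1$.}
Fix $\theta\in(1,2)$. Cut each epoch into the intervals on which $\fl{\log_\theta(1/v_n)}$ is constant, and list all these intervals in increasing order as $A_1,A_2,\ldots$. For large $l$ and $n\in A_l$, we have $c\log n\le l\le CN_n$. In particular $\log l\ge ck$.

Let $\nu=\nu_l$ be the first element of $A_l$. For $n\in A_l$ we have $n\le\theta\nu$ and $\sigma^2(m_\nu)\le\theta\sigma^2(m_n)$. The function $w_n=(\eps_{m_\nu}-\eps_{m_n})/\sigma(m_\nu)$ belongs to $\mathcal U_n$ and satisfies $\|w_n\|^2\le1-1/\theta$. Moreover,
\begin{equation}\label{eq:cell}
 \frac{\sigma(m_n)}{\sigma(m_\nu)}\sqrt n\,Y_n=\{S_n(u_\nu)+\lambda_\nu T_{k,n}\}-S_n(w_n).
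\end{equation}

For $n\le n'$ in $A_l$ we have $P(w_nw_{n'})=\|w_n\|^2$. Hence $(W_n(w_n))_{n\in A_l}$ has the law of a Brownian motion at the times $n\|w_n\|^2\le(\theta-1)\nu$. By the reflection principle, the Borel--Cantelli lemma and Lemma~\ref{l:coup}, almost surely for large $l$,
\begin{equation}\label{eq:osc}
 \max_{n\in A_l}|S_n(w_n)|\le\sqrt{3(\theta-1)\nu\log l}+\sqrt\nu .
\end{equation}

The $i$th summand of the expression in braces in \eqref{eq:cell} equals $u_\nu(X_i)$ if $i$ is $k$-large, and $\eps_{m_\nu}(X_i)/\sigma(m_\nu)$ otherwise. By \eqref{eq:K} and \eqref{eq:large}, the second moments of the summands with $i\le\theta\nu$ add up to at most $\theta\nu+K_\nu\le\theta^2\nu$. The partial sums of their means are $\Oh(\sqrt\nu)$, by \eqref{eq:mom}. Apply (I4) with $V=\theta^2\nu$, $p\ge3$ and $x=\theta^2\sqrt{2\nu\log l}$. The probability that the absolute value of the expression in braces exceeds $x+C\sqrt\nu$ somewhere on $A_l$ is at most
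\begin{equation}\label{eq:three}
 l^{-\theta}+C(K_\nu/\nu)^{p/2-1}+Ck^{-p/2}\lambda_\nu^p\,\nu^{-p/2}\sum_{i\le\theta\nu}\E|\xi_{k,i}|^p .
\end{equation}

The first term is summable in $l$. So is the second if $p$ is large, because $K_\nu/\nu=\Oh(\nu^{-\eta})$ and the $\nu_l$ are distinct. For the third term, consider the $\nu_l$ that lie in a given epoch and a given dyadic interval. Their values $1/v_{\nu_l}$ lie in distinct intervals $[\theta^j,\theta^{j+1})$, while $\lambda_\nu^2=\sigma^2(M_k)/(\nu v_\nu)\le1$. Comparison with a geometric series shows that the corresponding $\lambda_\nu^p$ add up to at most $C$. Consequently,
\[
\sum_{l:\ \nu_l\in E_k,\ \theta\nu_l\ge i}\lambda_{\nu_l}^p\nu_l^{-p/2}\le Ci^{-p/2}.
\]
By \eqref{eq:mom}, the third terms in \eqref{eq:three} belonging to epoch $k$ add up to $\Oh(k^{-p/2+2(p-2)/5})=\Oh(k^{-11/10})$. This is summable in $k$.

The Borel--Cantelli lemma, \eqref{eq:cell}, \eqref{eq:osc} and $l\le CN_n$ now give
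\[
\limsup|Y_n|/L_n\le\sqrt\theta\,\bigl\{\theta^2+\sqrt{3(\theta-1)/2}\bigr\}.
\]
Let $\theta\downarrow1$. Together with \eqref{eq:YD}, this proves (i).

\emph{Step 2: $Y_n=\oh(L_n)$ along the $n$ with $|D_n|\ge1$.}
Suppose that $|D_n|\ge1$ and that $i$ is the $k$-large index. By Lemma~\ref{l:tail}, for large $k$ we have $\lambda_nk\sqrt{i/n}\ge1$. So $n$ belongs to the nonrandom set
\[
 I_{k,i}=\{n\in E_k:\ i\le n\le k^2i,\ \lambda_n\ge1/k\}.
\]
On this set, $n$ varies by a factor of at most $k^2$, and $v_n$ by a factor of at most $k^4$. In \eqref{eq:YG}, apply Kolmogorov's inequality to $B$, $T_{k,n}$ and $W_n(g_k)$ on $\Oh(\log k)$ dyadic ranges, and apply Lemma~\ref{l:coup} to the last term. Uniformly in $i$, we get
\begin{equation}\label{eq:near}
 \pr\Bigl(\max_{n\in I_{k,i}}|Y_n|>k^{9/20}\Bigr)=\Oh(k^{-9/10}\log k).
\end{equation}

Let $Y_n^{(i)}$ be $Y_n$ with its $i$th summand deleted. For large $k$, we have $|Y_n-Y_n^{(i)}|\le1+k^{2/5}\le k^{9/20}$. The event $F_{k,i}=\{\max_{n\in I_{k,i}}|Y_n^{(i)}|>2k^{9/20}\}$ is therefore contained in the event in \eqref{eq:near}. It is also independent of $X_i$. By \eqref{eq:large},
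\[
 \sum_i\pr(F_{k,i}\cap\{i\text{ is $k$-large}\})=\Oh(k^{-17/10}\log k),
\]
which is summable in $k$. Hence, eventually, $|D_n|\ge1$ implies $|Y_n|\le3k^{9/20}=\oh(L_n)$.

\emph{Step 3: $\limsup Y_n/L_n\ge1$ under Condition~\ref{c:gain}.}
First note that
\begin{equation}\label{eq:drop}
 \liminf_{x\to\infty}\sigma(x^\beta)/\sigma(x)=0\qquad\text{for every }\beta>1.
\end{equation}
Otherwise $\sigma(x^\beta)\ge c\sigma(x)$ for all large $x$. Iterating this would give $\sigma(m)\ge c(\log m)^{-p}$ for some $p$, contrary to Condition~\ref{c:gain}.

Fix $\delta\in(0,1)$. Let $H_k$ be the number of levels attained on $\{n\in E_k:\lambda_n\le\delta\}$. On the rest of $E_k$, $\sigma(m_n)$ varies by a factor of at most $1/\delta$, so only $\Oh(\gamma^k)$ levels are attained there. Writing $N_k^*=N_{\max E_k}$, we obtain
\begin{equation}\label{eq:H}
 N_k^*\le\sum_{j\le k}H_j+\Oh(\gamma^k).
\end{equation}

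Choose $\beta>1$ with $\beta^3a<a_1$, and an arbitrarily large $x$ with $\sigma(x^\beta)\le\delta\sigma(x)$. Put $y=\beta\log x/a_1$. If $y\le\log n\le\beta y$, then $n^{a_1}\ge x^\beta$ and $m_n\le n^{\beta a}\le x$, so $\lambda_n\le\delta$. This range of $n$ carries at least $cy$ levels. It meets a bounded number of epochs, each with $\gamma^k\asymp y$. Hence $\limsup_k\gamma^{-k}H_k>0$.

It follows that, for infinitely many $k$,
\[
\gamma^{-k}H_k\ge c\max\Bigl(1,\max_{j\le k}\gamma^{-j}H_j\Bigr).
\]
Indeed, this is clear if $\gamma^{-k}H_k$ is bounded, and otherwise we take its record indices. For these $k$, \eqref{eq:H} gives $N_k^*=\Oh(H_k)$.

Keeping a fixed fraction of the $H_k$ levels, we find sets $A_k'\subset\{n\in E_k:\lambda_n\le\delta\}$ with $|A_k'|\ge cN_k^*$ and $v_{n'}\le\delta^2v_n$ for $n<n'$ in $A_k'$. The correlation of $G_n$ and $G_{n'}$ is then $\sqrt{v_{n'}/v_n}\le\delta$. By Lemma~\ref{l:gauss}(ii), $G_n\ge\{1-\delta-\oh(1)\}L_n$ for infinitely many $n$ in these sets. For such $n$, \eqref{eq:YG}, \eqref{eq:T} and Lemma~\ref{l:coup} give
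\[
|Y_n-G_n|\le\delta C_0\sqrt k+\oh(1)\le C\delta L_n,
\]
with $C$ independent of $\delta$. Let $\delta\downarrow0$.

Finally, Step~2 and \eqref{eq:YD} give $|Z_n|=\max(|Y_n|,R_n)+\oh(L_n)$. Steps~1 and~3 then prove (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
(i) For large $n\in\mathcal T$ we have $m_n^*>m_n$. Write $e_n=u+w$ with $w=\eps_{m_n^*}/\sigma(m_n)$. Then $\|w\|\to0$ and $\|u\|_\infty^2\le Q_{m_n^*}=\oh(n)$. For large $n$, the inequality $|e_n|>\delta\sqrt n$ thus implies $|u|\le|w|$. So the expression in \eqref{eq:lind} is at most $4\|w\|^2$. Also $\|u\|\to1$ and $\operatorname{var}P_n(u^2)\le Q_{m_n^*}/n\to0$, whence $P_n(e_n^2)\to1$ in probability. Apply Lemma~\ref{l:lin} and the Lindeberg--Feller theorem.

(ii) By \eqref{eq:drop}, we can choose $x_r\ge r^r$ with $\sigma(x_r^{1+1/r})\le\sigma(x_r)/r$, increasing so fast that the sets
\[
 \mathcal T_r=\{n\ge x_r^{b(1+2/r)}:\ m_n\le x_r\}
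\]
are disjoint. For $n\in\mathcal T_r$, put $m_n^*=\fl{x_r^{1+1/r}}$. Then $Q_{m_n^*}/n=\Oh(1/r)$ and $\sigma(m_n^*)/\sigma(m_n)\le1/r$. The set $\mathcal T_r$ is an interval with endpoints $x_r^{b+\oh(1)}$ and $x_r^{1/a+\oh(1)}$. Hence $\bigcup_r\mathcal T_r$ has upper logarithmic density at least $1-ab$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:strat}]
In this proof $k=k_n$ is the number of cells, $\eps^{(k)}$ is $f$ minus its cell averages, and $s_k=\|\eps^{(k)}\|$. In both cases $f$ has bounded variation, and the formulas below show that $s_k\ge c/k$ for large $k$. When no cell is empty, the OLSMC error equals
\[
\sum_I\frac{P_n(\eps^{(k)}\1_I)}{kP_n(\1_I)},
\]
the sum being over the cells \cite[Example~1]{PS}. By (I1), almost surely and uniformly in $I$,
\[
 kP_n(\1_I)=1+\Oh\bigl(\sqrt{k\log n/n}\bigr),\qquad P_n(\eps^{(k)}\1_I)=\Oh\bigl(\operatorname{osc}_I(f)\sqrt{\log n/(kn)}\bigr).
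\]
The oscillations have a bounded sum, so the error is $P_n(\eps^{(k)})+\Oh(\log n/n)$.

By \cite{KMT}, on an extended space there is a Brownian sheet $\BB$ such that, almost surely,
\[
 \sup_{0\le x\le1}|S_n(\1_{[0,x]})-nx-\BB(n,x)+x\BB(n,1)|=\Oh(\log^2n).
\]
The functions $\eps^{(k)}$ are centered and have uniformly bounded variation. Integrating by parts and using $a<1/2$, we get
\[
 Z_n=G_n+\oh(1),\qquad G_n=\frac1{s_k\sqrt n}\int_0^1\eps^{(k)}(x)\,\BB(n,dx).
\]

(i) The upper bound follows from Lemma~\ref{l:gauss}(i) with $A_l=\{n:k_n=l\}$. Indeed, on $A_l$ the residual is fixed and $n$ varies by a bounded factor.

For the lower bound, let $\psi(x)=x-\fl x-1/2$. Uniform continuity of $f'$ gives $k\eps^{(k)}(x)=f'(x)\psi(kx)+\oh(1)$ uniformly off the grid, and $ks_k\to\|f'\|/\sqrt{12}$. For a large integer $K$, select $K^{1-\oh(1)}$ integers in $[K,K+K/\log K]$ at mutual distance at least $\log K$.

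For fixed nonzero integers $r$ and $r'$, we have $|rk+r'k'|\to\infty$ uniformly over distinct selected $k,k'$. To see this, treat $r+r'=0$ and $r+r'\ne0$ separately. Approximate $\psi$ in $L^2$ by trigonometric polynomials without constant term. The Riemann--Lebesgue lemma then shows that $\int f'(x)^2\psi(kx)\psi(k'x)\,dx\to0$, uniformly over the same pairs. Choose one $n$ with $k_n=k$ for each selected $k$. The correlations of the corresponding $G_n$ tend to zero uniformly, and Lemma~\ref{l:gauss}(ii) gives the lower bound.

(ii) Let $\alpha$ and $\beta$ be the distances from $u$ to the left and right endpoints of its cell. Then $\alpha+\beta=1/k$ and $\min(\alpha,\beta)\ge c/k^2$. The residual equals $-k\beta$ on $[u-\alpha,u)$, equals $k\alpha$ on $[u,u+\beta)$, and vanishes elsewhere. Hence $s_k^2=k\alpha\beta$ and
\[
 G_n=\sqrt{k\alpha}\,U_+(n,\beta)+\sqrt{k\beta}\,U_-(n,\alpha),\qquad U_\pm(n,y)=\frac{\BB(n,u\pm y)-\BB(n,u)}{\sqrt{ny}} .
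\]

Group the $n$ according to the value of $(\fl{\log n},\fl{\log\alpha},\fl{\log\beta})$. By the scaling of the Brownian sheet, the expected maximum of $|G_n|$ over a group is uniformly bounded. Given $\fl{\log n}=j$, the larger of $\alpha,\beta$ accounts for $\Oh(1)$ values and the smaller for $\Oh(j)$ values. If the groups are listed in order of increasing $j$, the one containing $n$ therefore has rank $\Oh(\log^2n)$. Lemma~\ref{l:gauss}(i) gives $\limsup|G_n|/\sqrt{4\log\log n}\le1$.

For the lower bound, recall that $u$ has bounded partial quotients. For every $K$ it thus has a convergent $p/q$ with $cK\le q\le K$. Since $|u-p/q|<q^{-2}$, any $K$ consecutive multiples of $u$ meet every arc of length $C/K$ modulo one.

Fix a large integer $\Lambda$ and let $r\to\infty$. For each pair $(j,l)$ with $r\le j\le2r$ and $1\le l\le r/2$, choose $k\in[\Lambda^j,2\Lambda^j]$ such that the fractional part $k\alpha$ of $ku$ lies in $[\Lambda^{-l},2\Lambda^{-l}]$. Then choose $n$ with $k_n=k$. For these $n$, the $L^2$ distance between $G_n$ and $U_-(n,\alpha)$ is $\Oh(\Lambda^{-1/2})$. Moreover,
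\[
 \operatorname{corr}\{U_-(n,\alpha),U_-(n',\alpha')\}=\exp\bigl\{-\tfrac12|\log(n/n')|-\tfrac12|\log(\alpha/\alpha')|\bigr\}.
\]
For distinct pairs this is $\Oh(\Lambda^{-1/2})$: use the first term in the exponent if $j\ne j'$, and the second if $j=j'$. We have found at least $r^2/3$ variables $G_n$ with correlations $\Oh(\Lambda^{-1/2})$ and with $\log\log n\sim\log r$. Apply Lemma~\ref{l:gauss}(ii) and let $\Lambda\to\infty$.
\end{proof}

\end{document}
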